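\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathbb{E}^{\mathrm G}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\I}{\widehat{\mathcal{I}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Len}{Len}
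\DeclareMathOperator{\dist}{dist}

\title{Uniformly Shortest Empirical Bayes Confidence Regions\\ for Asymptotically Linear Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence regions for the parameter of a target population when approximately Gaussian estimates are available from $K$ related populations. Law, B\"uhlmann and Ritov proved asymptotic coverage for regular priors. Given a bound $\rho$ on the error of the normal approximation, we construct a region with a finite sample coverage guarantee under every prior. If $\rho\to0$ and the target sample is no larger than the others, then in the Gaussian model this region is asymptotically as short as any other with the same guarantee, simultaneously at all priors with exponential tails. The competitor may be tailored to the prior. It may use $K/\log^7K$ populations, and arbitrarily many if $K\rho^2/\log^3K\to\infty$. Our region also attains the oracle length down to a sharp resolution limit. When no bound is known, attaining the oracle length at all Gaussian mixtures forces the coverage to tend to zero for some asymptotically linear estimator. We characterize exactly which lengths remain attainable.
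\end{abstract}

\section{Introduction}\label{sec:intro}

A confidence interval for one population can often be shortened by looking at others of the same kind. If the parameters of a family of schools or countries are draws from a common distribution, then estimates for the other members indicate where the parameter of interest is likely to lie. These estimates are rarely Gaussian. They come from least squares, the debiased lasso or another asymptotically linear method, and we know only that their errors are close to Gaussian. We ask how short a confidence region can be under this knowledge.

We work in the framework of \citet{LBR}. The parameters $\theta_0,\dots,\theta_K$ are independent draws from an unknown distribution $\pi$ on $\R$, called the prior, and the target is $\theta_0$. Each of the $K$ auxiliary populations yields an estimate $\hat\theta_k$ from $m$ observations. The target population yields $\hat\theta_0$ from $n_0$ observations. The case $n_0=0$ is distributional robustness and the case $n_0>0$ is transfer learning. The populations are independent, and their nuisance parameters may differ.

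Let $\sigma^2$ be the common asymptotic variance, which we treat as known until Remark \ref{rem:sigma}, and put
\[
s=\sigma/\sqrt m,\qquad \gamma=\sqrt{n_0}/\sigma .
\]
Let $Y=\gamma\hat\theta_0$ if $n_0>0$. If $n_0=0$, let $Y$ be an independent $\N(0,1)$ variable, which serves as a randomization. In the \emph{Gaussian model}, $\hat\theta_k\mid\theta_k\sim\N(\theta_k,s^2)$ for $k\ge1$ and $Y\mid\theta_0\sim\N(\gamma\theta_0,1)$. We measure the departure from this model by
\begin{align*}
\epsilon&=\frac1K\sum_{k=1}^K\sup_t\E\Big|\pr(\hat\theta_k\le t\mid\theta_k)-\Phi\Big(\frac{t-\theta_k}{s}\Big)\Big|,\\
\epsilon_0&=\E\sup_t\big|\pr(Y\le t\mid\theta_0)-\Phi(t-\gamma\theta_0)\big| .
\end{align*}
Both are small when a central limit theorem applies; see Section \ref{sec:ale}.

A \emph{procedure with $K$ populations} is a jointly measurable random set $\J\subseteq\R$ computed from $Y,\hat\theta_1,\dots,\hat\theta_K$ and an independent randomization. As in \citet{Morris}, its coverage is averaged over the parameters as well as the data.

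\begin{definition}\label{def:valid}
Let $0<\alpha<1$ and $\rho\ge0$. A procedure $\J$ is \emph{$\rho$-valid} if $\pr(\theta_0\in\J)\ge1-\alpha$ for every prior and all estimators with $\epsilon\le\rho$ and $\epsilon_0=0$.
\end{definition}

There are two natural benchmarks for length. One is the \emph{oracle length} $L(\pi)$, the least expected Lebesgue measure in the Gaussian model of a region that covers with probability $1-\alpha$ under a known $\pi$. It can be out of reach: for instance, it is zero at every discrete prior. The other is the least expected measure at $\pi$ of any $\rho$-valid procedure. The best procedure in this sense may depend on $\pi$. Our main result is that one procedure asymptotically meets this benchmark at all priors with exponential tails.

\subsection{Existing Works and Our Contributions}

\citet{LBR} add Gaussian noise to the estimates, estimate $\pi$, and report a level set of the estimated posterior density. Their main theorem, in their Section 5.2, gives asymptotic coverage. It assumes that the density of $a_n(\theta-\E\theta)$ converges in $L^2$ to a continuous density, where $a_n=o(\sqrt m)$ or $a_n=\sqrt m$, with a Fourier condition in the second case. The noise level and the deconvolution bandwidth are shown to exist but depend on unknown rates. They also ask whether the empirical Bayes and oracle lengths have ratio tending to one, and show that consistent estimation of $\pi$ is not sufficient for this.

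In the Gaussian model, \citet{KS} obtain polynomial rates for the coverage and the length of plug-in regions when $\pi$ is a Gaussian location mixture. \citet{Xie} obtains logarithmic rates for intervals based on posterior quantiles. Building on \citet{HZ}, \citet{CDI} treat non-Gaussian sample means. They bound the coverage error of equal-tailed intervals by a multiple of $\{\log(K\wedge m)\}^{-1/8}$ when the prior density is bounded above and below on its compact support. For robustness to the prior, \citet{AKP} calibrate intervals around a linear shrinkage estimator against all priors with given moments. \citet{ZZZ} obtain finite sample coverage for an unobserved unit from conformal e-values, and optimize within that construction. To our knowledge, no earlier region is known to compete, prior by prior, with all valid procedures.

Our contributions are as follows.
\begin{enumerate}
\item We construct a region with coverage at least $1-\alpha-2\epsilon_0$ for every prior, provided $\epsilon\le\rho$ (Theorem \ref{thm:coverage}). No noise is added to the estimates.
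\item We bound its length by that of every $\rho$-valid procedure plus an explicit remainder (Theorem \ref{thm:shortest}). This includes the Gaussian model with $\rho=0$, and it includes discrete priors.
\item Its length divided by $L(\pi)$ tends to one, for arbitrary $n_0$, whenever $a_n^2=o(m\log(K\wedge\rho^{-1}))$. This range contains both regimes of \citet{LBR} and is sharp (Theorem \ref{thm:oracle}).
\item We characterize the lengths that can be attained without knowing a rate for $\epsilon$ (Theorem \ref{thm:adapt}). Over all priors, the length of the shortest oracle interval is attainable and that of the oracle region is not.
\end{enumerate}

Several ingredients are borrowed. The confidence set for $\pi$ is an $F$-localization in the sense of \citet{IW}, and calibration against the worst prior in a class follows \citet{AKP}. Proposition \ref{prop:interval} is the argument of \citet{Pratt}; see also \citet{YH}. Benchmarks for confidence intervals at an individual parameter appear in \citet{CLX}. Our impossibility arguments are in the tradition of \citet{Donoho} and \citet{Low}. Lemma \ref{lem:hellinger} combines the taut string \citep{DK} with a reverse data processing argument \citep{PJL}, which \citet{CL} use to obtain Hellinger bounds for minimum distance estimators.

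\subsection{Organization}

Section \ref{sec:anova} shows in a Gaussian example that the remainder of an asymptotically linear estimator cannot be ignored. Section \ref{sec:ob} reduces the oracle problem to a convenient class of regions. Section \ref{sec:eb} defines our procedure and gives its finite sample properties. Section \ref{sec:ale} contains the asymptotic results, with and without a known bound on the approximation error. All proofs and supporting lemmas are in Section \ref{sec:proofs}.

\subsection{Notation}

In limits, all quantities except $\alpha$ and $\sigma$ may depend on an index $n$. We write $\lambda$ for Lebesgue measure, $\phi$ and $\Phi$ for the density and distribution function of $Z\sim\N(0,1)$, and $z_\beta=\Phi^{-1}(1-\beta)$. Expectation in the Gaussian model with prior $\pi$ is $\EG_\pi$. The coverage and the expected measure of $\J$, conditional on the auxiliary data and under the actual law of $(Y,\theta_0)$, are $\Cov(\J)$ and $\Len(\J)$. The letter $C$ denotes universal constants.

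We identify distributions with their distribution functions. For a prior $\mu$, let $F_\mu=\mu*\N(0,s^2)$, with density $f_\mu$. Let $\tv(P,Q)=\sup_B|P(B)-Q(B)|$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\tv(P^{\otimes j},Q^{\otimes j})\le\sqrt j\,h(P,Q)$. The total variation of a function $\Lambda$ on $\R$ is $V(\Lambda)$, taken to be infinite if $\Lambda$ is not finite. By the Jordan decomposition,
\begin{equation}\label{eq:koksma}
\Big|\int\Lambda\,d(H-H')\Big|\le V(\Lambda)\,\|H-H'\|_\infty
\end{equation}
for all distributions $H,H'$ when $V(\Lambda)<\infty$.

\section{Gaussian One-Way Random Effects Model}\label{sec:anova}

Consider the model
\[
y_{i,k}=\theta_k+x_{i,k}+e_{i,k},
\]
where the observed covariates $x_{i,k}$ and the errors $e_{i,k}$ are independent $\N(0,1/2)$ variables. Let $m,K\to\infty$, with either $n_0=0$ or $n_0=m$ throughout. The group means $\bar y_k$ follow the Gaussian model with $\sigma=1$. One might hope that a procedure which is efficient for these means remains valid for any asymptotically equivalent estimator. The opposite is true.

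\begin{proposition}\label{prop:zero}
Suppose that procedures $\J_n$ and a constant $M$ have the following property. Whenever $\sqrt m\,\theta_k$ follows a fixed finite Gaussian location mixture,
\[
\limsup_{n\to\infty}\EG_\pi\min\{1,\sqrt m\,\lambda(\J_n)\}\le M\sqrt m\,L(\pi),
\]
where the right side does not depend on $n$. Then there are estimators $\hat\theta_k=\bar y_k+o_p(m^{-1/2})$ such that, under the prior $\sqrt m\,\theta_k\sim\N(0,1/2)$,
\[
\pr(\theta_0\in\J_n)\to0 .
\]
Their errors $\sqrt m(\hat\theta_k-\theta_k)$ are independent of $\theta_k$ and converge to $\N(0,1)$ in total variation.
\end{proposition}

The hypothesis is a weak form of the kind of length guarantee proved by \citet{KS}. A procedure with such a guarantee has to detect fine structure in the prior, and a small remainder can imitate that structure. A theory of optimal length must therefore take the size of the remainder into account.

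\section{Oracle Bayes}\label{sec:ob}

A \emph{rule} is a Borel function $\chi:\R^2\to[0,1]$, where $\chi(y,\theta)$ is the probability of including $\theta$ when $Y=y$. For a law $P$ of $(Y,\theta)$, let
\[
\Lambda_\chi(y)=\int\chi(y,\theta)\,d\theta,\qquad
\cov_P(\chi)=\E_P\,\chi(Y,\theta),\qquad
\len_P(\chi)=\E_P\,\Lambda_\chi(Y),
\]
and
\[
L_\beta(P)=\inf\{\len_P(\chi):\cov_P(\chi)\ge1-\beta\}.
\]
Let $P_\pi$ be the law of $(Y,\theta_0)$ in the Gaussian model. We abbreviate the subscript $P_\pi$ to $\pi$. The oracle length is $L(\pi)=L_\alpha(P_\pi)$.

We identify sets with their indicators. An \emph{interval rule} is a Borel set $A\subseteq\R^2$ such that $A_\theta=\{y:(y,\theta)\in A\}$ is an interval, possibly empty, for every $\theta$. The reported region $\{\theta:Y\in A_\theta\}$ may still have any number of components.

\begin{proposition}\label{prop:interval}
For every prior $\pi$ and rule $\chi$, there is an interval rule $A$ such that
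\[
\len_\pi(A)\le\len_\pi(\chi)\qquad\text{and}\qquad\cov_\mu(A)=\cov_\mu(\chi)\ \text{ for every prior }\mu .
\]
If $\chi(y,\theta)=0$ for all $\theta$ outside an interval of length $2R$, then $A$ may be chosen with $V(\Lambda_A)\le4R$.
\end{proposition}

Proposition \ref{prop:interval} says that nothing is lost by using interval rules. For these rules, coverage involves only the probabilities of intervals. A central limit theorem in Kolmogorov distance is therefore enough, even for discrete estimators.

\section{Empirical Bayes}\label{sec:eb}

Let $K>1/\alpha$, fix a tolerance $\rho\ge0$, and put
\[
\kappa=4\sqrt{\frac{\log K}{K}},\qquad r=\rho+\kappa,\qquad\alpha_K=\alpha-\frac1K .
\]
A \emph{grid interval} is a set $(x,x']\cap\R$ with $x,x'\in(s/K)\mathbb Z\cup\{\pm\infty\}$. For distributions $H$ and $H'$, let
\[
D(H,H')=\sup_{B}\big|\sqrt{H(B)}-\sqrt{H'(B)}\big|,
\]
where $B$ ranges over grid intervals. With $\hat F$ the empirical distribution of $\hat\theta_1,\dots,\hat\theta_K$, the set of plausible priors is
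\[
\G_\rho=\big\{\mu:\ \|H-F_\mu\|_\infty\le\rho\text{ and }D(H,\hat F)\le\kappa\text{ for some distribution }H\big\}.
\]
The first constraint allows for the normal approximation and the second for sampling error.

Call an interval rule $A$ \emph{feasible} if $\cov_\mu(A)\ge1-\alpha_K$ for all $\mu\in\G_\rho$, and define its cost by
\[
W_\rho(A)=\sup_{\mu\in\G_\rho}\len_\mu(A)+r\,V(\Lambda_A).
\]
The penalty controls the length when $Y$ is not Gaussian. Let $W^*_\rho$ be the infimum of the cost over feasible rules. We choose a feasible $\hat A_\rho$ with
\begin{equation}\label{eq:choice}
W_\rho(\hat A_\rho)\le\min\Big\{W_\rho^*+\frac{s\wedge\gamma^{-1}}K,\ \frac{2z_{\alpha_K/2}}\gamma\Big\}
\end{equation}
and report
\[
\I_\rho=\{\theta:(Y,\theta)\in\hat A_\rho\}.
\]
For $\gamma>0$ such a choice exists because the classical rule $\{|y-\gamma\theta|\le z_{\alpha_K/2}\}$ is feasible and costs $2z_{\alpha_K/2}/\gamma$. For $\gamma=0$ we read $1/\gamma=\infty$ and let $\R^2$ play the role of the classical rule. If $\G_\rho$ is empty, we use the classical rule. The choice depends on the auxiliary estimates only through their counts in the grid cells. These take countably many values, so $\I_\rho$ is measurable.

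\begin{theorem}\label{thm:coverage}
Let $\pi$, $m$ and $n_0$ be arbitrary, and suppose $\epsilon\le\rho$. With probability at least $1-1/K$, we have $\Cov(\I_\rho)\ge1-\alpha_K-2\epsilon_0$. Consequently,
\[
\pr(\theta_0\in\I_\rho)\ge1-\alpha-2\epsilon_0,
\]
and $\I_\rho$ is $\rho$-valid.
\end{theorem}

The term $2\epsilon_0$ is the same bound that one has for the classical interval, so learning the prior adds no coverage error. To compare lengths, we impose a tail condition and no smoothness.

\begin{assumption}\label{ass:tail}
For some $b\in\R$ and $v\ge1$, we have $\int\exp\{|\theta-b|/(vs)\}\,\pi(d\theta)\le2$.
\end{assumption}

\begin{theorem}\label{thm:shortest}
Suppose that Assumption \ref{ass:tail} holds, $n_0\le m$, $\max\{\epsilon,\epsilon_0\}\le\rho$ and $r\le\alpha/33$. With probability at least $1-1/K$, for every $K'\ge1$ and every $\rho$-valid procedure $\J$ with $K'$ populations,
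\[
\Len(\I_\rho)\le\EG_\pi\lambda(\J)+\frac{Cvs}{\alpha}\,(r+\Delta)\log\frac1r,
\qquad
\Delta=\frac\epsilon\rho+\min\bigg\{\frac\kappa\rho,\ \sqrt{\frac{vK'\log^4K}{K}}\bigg\},
\]
where $0/0=0$ and $\kappa/0=\infty$. Moreover, $\EG_\pi\lambda(\J)\ge c_\alpha s\sqrt\rho$, where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

The competitor $\J$ may be designed for the particular $\pi$, while $\I_\rho$ uses none of $\pi$, $b$ and $v$. The two terms in the minimum give the two parts of the following corollary.

\begin{corollary}\label{cor:shortest}
In the setting of Theorem \ref{thm:shortest}, fix $v$ and let $K\to\infty$. The following hold with probability at least $1-1/K$, uniformly over priors satisfying Assumption \ref{ass:tail} and $\rho$-valid procedures $\J$.
\begin{enumerate}
\item If $\rho=0$ and $K'\le K/\log^{2p+6}K$ for a fixed $p>0$, then
\[
\Len(\I_0)\le\EG_\pi\lambda(\J)+O(s\log^{-p}K).
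\]
\item If $\rho\to0$ and $(\epsilon+\kappa)\log(1/\rho)=o(\rho^{3/2})$, then, however large $K'$ is,
\[
\Len(\I_\rho)\le(1+o(1))\,\EG_\pi\lambda(\J).
\]
\end{enumerate}
\end{corollary}

Rates in Gaussian deconvolution are typically logarithmic, and dividing $K$ by a power of $\log K$ does not affect them. Suppose that some $0$-valid procedure exceeds the oracle length by at most $(c+o(1))s\log^{-q}K$ on a class of priors satisfying Assumption \ref{ass:tail}. By the first part, so does $\I_0$, with the same $c$ and $q$ and without knowledge of the class. The second part is a ratio statement that holds even at discrete priors.

\begin{remark}
If $n_0>0$ and $r\le1$, then \eqref{eq:choice} gives $\lambda(\I_\rho)\le2z_{\alpha_K/2}/(\gamma r)$ at every outcome. The bound of Theorem \ref{thm:shortest} thus holds for the unconditional expected length after adding $2z_{\alpha_K/2}\kappa/\gamma$. Our results concern statistical optimality among procedures that see the estimates. We do not study the computation of $\hat A_\rho$.
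\end{remark}

\section{Asymptotically Linear Estimators}\label{sec:ale}

Consider an estimator based on $m$ conditionally independent and identically distributed observations,
\[
\hat\theta=\theta+\frac1m\sum_{i=1}^m\psi(X_i;\theta,\eta)+\delta,
\]
where $\eta$ is a nuisance parameter and $\psi$ has mean zero and variance $\sigma^2$ given $\theta$. For every $u>0$, the Berry--Esseen theorem and the Lipschitz continuity of $\Phi$ give
\[
\E\sup_t\Big|\pr(\hat\theta\le t\mid\theta)-\Phi\Big(\frac{t-\theta}s\Big)\Big|
\le\E\min\Big\{1,\frac{\E(|\psi|^3\mid\theta)}{\sigma^3\sqrt m}\Big\}+u+\pr(|\delta|>us).
\]
Hence $\epsilon\to0$ if the third moments are bounded in probability and $\delta=o_p(m^{-1/2})$, uniformly over the populations. The same argument applies to $\epsilon_0$ when $n_0\to\infty$, and $\epsilon_0=0$ when $n_0=0$. By Theorem \ref{thm:coverage}, any fixed $\rho>0$ then gives asymptotic coverage along every sequence of priors. A rate for $\epsilon$ is needed only for optimal length.

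\subsection{Known Approximation Rate}

We first compare $\I_\rho$ with the oracle when $\rho\to0$.

\begin{assumption}\label{ass:scale}
For some $a_n>0$ and $b_n\in\R$, the law $\nu_n$ of $a_n(\theta_0-b_n)$ converges in total variation to a law $\nu$ that has a density.
\end{assumption}

This is weaker than the assumption of \citet{LBR}, because $L^2$ convergence of densities to a density implies $L^1$ convergence. The procedure does not use $a_n$ or $b_n$.

\begin{theorem}\label{thm:oracle}
Let $K\to\infty$ and $\rho\to0$.
\begin{enumerate}
\item Suppose that Assumption \ref{ass:scale} holds, $\max\{\epsilon,\epsilon_0\}\le\rho$ and $a_n^2s^2=o(\log(1/r))$. Then, for any sequence $n_0$,
\[
\frac{\Len(\I_\rho)}{L(\pi)}\to1\quad\text{in probability}.
\]
\item Suppose that $a_n^2s^2\ge c\log(1/r)$ for some $c>0$, and $n_0\le m$. For every $M$, there is a smooth density $\nu$ with finite variance and compactly supported Fourier transform such that, when $a_n\theta_0\sim\nu$, all $\rho$-valid procedures $\J_n$ with $K$ populations satisfy
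\[
\liminf_{n\to\infty}\frac{\EG_\pi\lambda(\J_n)}{L(\pi)}\ge M .
\]
\end{enumerate}
\end{theorem}

Since $\log(1/r)\asymp\log(K\wedge\rho^{-1})$, the critical scale of the prior is $\{m\log(K\wedge\rho^{-1})\}^{-1/2}$. Above it, one procedure attains the oracle length. At or below it, no valid procedure stays within a fixed multiple of the oracle length for all $\nu$.

\begin{remark}[Estimated variance]\label{rem:sigma}
Replacing $\sigma$ by $\sigma'$ increases $\epsilon$ and $\epsilon_0$ by at most $|\log(\sigma'/\sigma)|/4$, since $|t|\phi(t)\le1/4$. Our proofs are deterministic on an event that does not involve $\sigma$, and the limits in the proof of Theorem \ref{thm:oracle}(1) are unchanged if $\sigma'/\sigma\to1$. We may therefore use a rational-valued $\hat\sigma$ computed from the auxiliary data. Asymptotic coverage and Theorem \ref{thm:oracle}(1) continue to hold if $\max\{\epsilon,\epsilon_0\}+|\log(\hat\sigma/\sigma)|/4\le\rho$ with probability tending to one and $\rho\to0$.
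\end{remark}

\subsection{Unknown Approximation Rate}

A rate for $\epsilon$ is not always available. For the debiased lasso, it depends on the unknown sparsity. We now determine what can be achieved without one. Let $K\to\infty$, let $n_0/m$ be constant, possibly zero, and let $\theta_k/s$ have a fixed law $\nu$. In this subsection, parameters and lengths are measured in units of $s$. Thus the prior is $\nu$ and $\gamma=\sqrt{n_0/m}$.

\begin{definition}\label{def:attain}
Let $\Pc$ be a class of priors. A function $\ell:\Pc\to[0,\infty]$ is \emph{attainable on $\Pc$} if, for every $\tau>0$, there are procedures $\J_n$ such that
\[
\liminf_{n\to\infty}\pr(\theta_0\in\J_n)\ge1-\alpha
\qquad\text{and}\qquad
\pr\{\Len(\J_n)\le\ell(\nu)+\tau\}\to1
\]
for every $\nu\in\Pc$ and all estimators with $\epsilon,\epsilon_0\to0$.
\end{definition}

\begin{theorem}\label{thm:adapt}
A function $\ell$ is attainable on $\Pc$ if and only if
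\begin{equation}\label{eq:criterion}
\liminf_{j\to\infty}\ell(\nu_j)\ge L(\nu)\quad\text{whenever }\nu_j,\nu\in\Pc\text{ and }\nu_j\to\nu\text{ weakly}.
\end{equation}
In that case one may take $\J_n=\I_{\hat\rho}$, where $\hat\rho$ is the largest $\rho\in\{1,1/2,1/4,\dots\}$ such that
\begin{equation}\label{eq:select}
\G_\rho\ne\emptyset\qquad\text{and}\qquad W_\rho(\hat A_\rho)\le\inf_{\mu\in\G_\rho\cap\Pc}\ell(\mu)+\tau,
\end{equation}
and $\J_n=\R$ if there is no such $\rho$.
\end{theorem}

The proof of necessity uses only estimators that differ from a Gaussian sample mean by $o_p(s)$. The criterion is therefore unchanged if Definition \ref{def:attain} is restricted to estimators that are also asymptotically linear.

For an integer $d\ge1$, let $L^{(d)}(\nu)$ be the oracle length among possibly randomized regions that consist of at most $d$ intervals.

\begin{corollary}\label{cor:adapt}
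\begin{enumerate}
\item The oracle length $L$ is attainable on $\Pc$ if and only if its restriction to $\Pc$ is weakly continuous. It is attainable on the log-concave densities, and it is not attainable on the finite Gaussian location mixtures.
\item For every $d$, the length $L^{(d)}$ is attainable on the class of all priors.
\end{enumerate}
\end{corollary}

Thus asymptotic linearity alone suffices to come arbitrarily close to the best region with a prescribed number of components, at every prior. Competing with regions of arbitrary shape requires a rate.

\section{Proofs}\label{sec:proofs}

We change units freely. Replacing $\theta$ by $a(\theta-b)$ and $Y$ by $Y-\gamma b$ multiplies $s$ and all lengths and costs by $a$, and divides $\gamma$ by $a$. It also shifts the grid, whose position is never used.

\begin{lemma}\label{lem:oracle}
\begin{enumerate}
\item For every $P$, the map $\beta\mapsto L_\beta(P)$ is finite and continuous on $(0,1)$.
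\item Suppose that $\tv(P_n,P_n')\to0$ and $L_\beta(P_n')=l(\beta)$ for all $n$ and $\beta$. If $\beta_n\to\alpha$, then $\liminf_nL_{\beta_n}(P_n)\ge l(\alpha)$.
\item If $\pi$ has a density, then $L(\pi)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A long fixed interval shows that $L_\beta(P)$ is finite. Mixing rules shows that it is convex in $\beta$, and hence continuous.

For the second claim, let $\chi$ be a rule and $\chi'=\chi\one\{\Lambda_\chi\le M\}$. By Markov's inequality,
\begin{align*}
\cov_{P_n'}(\chi')&\ge\cov_{P_n}(\chi)-\len_{P_n}(\chi)/M-\tv(P_n,P_n'),\\
\len_{P_n'}(\chi')&\le\len_{P_n}(\chi)+M\tv(P_n,P_n').
\end{align*}
Suppose the lower limit $l^*$ is finite. Applying these bounds to nearly optimal rules along a subsequence gives $l(\beta)\le l^*$ for all $\beta\in(\alpha+l^*/M,1)$. Let $M\to\infty$ and use continuity.

For the third, let $\pi(\theta\mid y)$ be the posterior density. Then $\cov_\pi(\chi)\le t\len_\pi(\chi)+P_\pi\{\pi(\theta\mid Y)>t\}$, and the last term is less than $1-\alpha$ for large $t$.
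\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
Take laws with $j$ atoms that converge weakly to $\N(0,1/2)$, and convolve them with $\N(0,j^{-4})$ to obtain $\nu_j$. Placing an interval around each atom shows that $\sqrt m\,L(\pi)\le2z_{\alpha/2}/j$ when $\sqrt m\,\theta_k\sim\nu_j$. By hypothesis, we can let $j=j(n)\to\infty$ so slowly that
\begin{equation}\label{eq:small}
\E\min\{1,\sqrt m\,\lambda(\J_n)\}\to0
\end{equation}
in the Gaussian model with $\sqrt m\,\theta_k\sim\nu_{j(n)}$.

Let $T_n$ be the increasing map that carries $\N(0,1/2)$ to $\nu_{j(n)}$. It converges pointwise to the identity. Define
\[
\hat\theta_k=\bar y_k+m^{-1/2}T_n(\sqrt m\,\bar x_k)-\bar x_k=\bar y_k+o_p(m^{-1/2}).
\]
The error $\sqrt m(\hat\theta_k-\theta_k)$ is independent of $\theta_k$ and has law $\N(0,1/2)*\nu_{j(n)}$. This tends to $\N(0,1)$ in total variation by Scheff\'e's lemma. If $\sqrt m\,\theta_k\sim\N(0,1/2)$, then $\sqrt m\,\hat\theta_k\sim\N(0,1)*\nu_{j(n)}$. The inputs of $\J_n$ thus have the same law as before, and \eqref{eq:small} still holds.

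Now use units of $m^{-1/2}$. The law $P_n$ of $(Y,\theta_0)$ tends in total variation to $P=P_{\N(0,1/2)}$, whose posterior density is bounded by one. The rule $\chi_n(y,\theta)=\pr\{\theta\in\J_n,\ \lambda(\J_n)\le1\mid Y=y\}$ has $\Lambda_{\chi_n}\le1$. Hence
\[
\cov_{P_n}(\chi_n)\le\len_P(\chi_n)+o(1)=\len_{P_n}(\chi_n)+o(1)=o(1).
\]
Since $\pr\{\lambda(\J_n)>1\}\to0$ as well, the coverage tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interval}]
Let $f$ be the density of $Y$ under $P_\pi$, and let $c(\theta)=\E\chi(\gamma\theta+Z,\theta)$. The function
\[
q_\theta(y)=\frac{f(y)}{\phi(y-\gamma\theta)}=\int\exp\{\gamma(t-\theta)y-\gamma^2(t^2-\theta^2)/2\}\,\pi(dt)
\]
is either strictly convex or constant. Put $\tilde q_\theta=q_\theta$ in the first case and $\tilde q_\theta(y)=y$ in the second. Define the Borel set
\[
A=\big\{(y,\theta):\pr\{\tilde q_\theta(\gamma\theta+Z)\le\tilde q_\theta(y)\}<c(\theta)\big\}.
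\]
Each $A_\theta$ is a sublevel set of a convex function, and so an interval. The law of $\tilde q_\theta(\gamma\theta+Z)$ is continuous, so $\pr(\gamma\theta+Z\in A_\theta)=c(\theta)$. This gives the equality of coverages.

The Neyman--Pearson lemma gives $\int_{A_\theta}f(y)\,dy\le\int\chi(y,\theta)f(y)\,dy$, and integrating over $\theta$ compares the lengths. Finally, $A_\theta$ is empty when $c(\theta)=0$, and $V(\Lambda_A)\le\int V(\one_{A_\theta})\,d\theta\le4R$.
\end{proof}

Let $G$ be the average of the laws of $\hat\theta_1,\dots,\hat\theta_K$. Then $\|G-F_\pi\|_\infty\le\epsilon$.

\begin{lemma}\label{lem:band}
There is an event $\Ev$, determined by the auxiliary estimates and with probability at least $1-1/K$, on which $|\hat F(B)^{1/2}-G(B)^{1/2}|\le\kappa$ for all intervals $B$. On $\Ev$, the following hold for every $\rho\ge\epsilon$.
\begin{enumerate}
\item $\pi\in\G_\rho$, and $\|F_\mu-F_\pi\|_\infty\le\rho+\epsilon+5\kappa\le5r$ for all $\mu\in\G_\rho$.
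\item $\Cov(\I_\rho)\ge1-\alpha_K-2\epsilon_0$.
\item If also $\epsilon_0\le\rho$, then $2L(\pi)-W_\rho(\hat A_\rho)\le\Len(\I_\rho)\le W_\rho(\hat A_\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $B$ and let $p=G(B)$. The count $K\hat F(B)$ is a sum of independent Bernoulli variables. Chernoff's bound for a deviation of $\hat F(B)$ to $q$, on either side, has exponent $K\{q\log(q/p)-q+p\}\ge K(\sqrt q-\sqrt p)^2$. Thus
\[
\pr\{|\hat F(B)^{1/2}-G(B)^{1/2}|>t\}\le2e^{-Kt^2}.
\]
The quantiles $G^{-1}(j/K)$, $1\le j<K$, divide $\R$ into at most $2K-1$ points and open intervals. Each open interval has $G$-mass at most $1/K$. There are at most $2K^2$ unions of consecutive pieces. Let $\Ev$ be the event that all of them have deviation at most $t=\{\log(4K^3)/K\}^{1/2}$. Its probability is at least $1-1/K$. Every interval lies between two such unions, the smaller possibly empty, whose $G$-masses differ by at most $2/K$. On $\Ev$, its deviation is therefore at most $t+\sqrt{2/K}\le\kappa$.

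Taking $H=G$ shows that $\pi\in\G_\rho$. If $H$ witnesses $\mu\in\G_\rho$, then $D(H,G)\le2\kappa$, so $|H-G|\le4\kappa$ at grid points. At these points, $|F_\mu-F_\pi|\le\rho+\epsilon+4\kappa$. As $F_\mu-F_\pi$ is $s^{-1}$-Lipschitz, passing to arbitrary points adds at most $1/K\le\kappa$.

The pair $(Y,\theta_0)$ is independent of $\hat A_\rho$, whose sections are intervals. Hence $\Cov(\I_\rho)\ge\cov_\pi(\hat A_\rho)-2\epsilon_0$, and feasibility gives the second claim.

For the third, we may assume that the cost is finite. By \eqref{eq:koksma},
\[
|\Len(\I_\rho)-\len_\pi(\hat A_\rho)|\le rV(\Lambda_{\hat A_\rho})\le W_\rho(\hat A_\rho)-\len_\pi(\hat A_\rho).
\]
Feasibility gives $\len_\pi(\hat A_\rho)\ge L(\pi)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coverage}]
The first assertion is Lemma \ref{lem:band}(2). The probability of not covering is then at most $1/K+\alpha_K+2\epsilon_0=\alpha+2\epsilon_0$.
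\end{proof}

To prove Theorem \ref{thm:shortest}, we turn a competitor into a single rule that is nearly feasible.

\begin{lemma}\label{lem:mimic}
Let $\J$ be $\rho$-valid with $K'$ populations. Let $\chi_\J(y,\theta)$ be the probability that $\theta\in\J$ when $Y=y$ and the auxiliary estimates are independent draws from $F_\pi$. Then $\len_\pi(\chi_\J)=\EG_\pi\lambda(\J)$. If $\|H-F_\mu\|_\infty\le\rho$ for a prior $\mu$ and a distribution $H$, then
\[
\cov_\mu(\chi_\J)\ge1-\alpha-\tv(H^{\otimes K'},F_\pi^{\otimes K'}).
\]
\end{lemma}

\begin{proof}
The identity is Fubini's theorem. Under the prior $\mu$, let $X_k=\theta_k+sZ_k$ with independent standard Gaussian $Z_k$. Set $\hat\theta_k=H^{-1}(F_\mu(X_k))$, which has law $H$. The events $\{\hat\theta_k\le t\}=\{F_\mu(X_k)\le H(t)\}$ and $\{X_k\le t\}$ are nested. The difference of their conditional probabilities given $\theta_k$ thus has constant sign, and its expected absolute value is $|H(t)-F_\mu(t)|$.

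These estimators therefore have $\epsilon=\|H-F_\mu\|_\infty\le\rho$. With a Gaussian $Y$, the procedure $\J$ covers with probability at least $1-\alpha$. Replacing the law $H^{\otimes K'}$ of the auxiliary estimates by $F_\pi^{\otimes K'}$ changes this probability by at most their total variation distance.
\end{proof}

The next lemma is the main step. It shows that every plausible prior can produce estimates whose law is close to $F_\pi$ in Hellinger distance, at a nearly parametric rate and with almost no increase in tolerance.

\begin{lemma}\label{lem:hellinger}
Under the conditions of Theorem \ref{thm:shortest}, the following holds on $\Ev$. For every $\mu\in\G_\rho$, there is a distribution $H^*$ with
\[
\|H^*-F_\mu\|_\infty\le\rho+2\epsilon\qquad\text{and}\qquad h^2(H^*,F_\pi)\le\frac{Cv\log^4K}K .
\]
\end{lemma}

\begin{proof}
Take $s=1$ and $b=0$, and write $F=F_\pi$. Since $\E e^{|Z|}\le3$, we have $F(|x|>R)\le6e^{-R/v}$ for all $R>0$. By Lemma \ref{lem:band}(1) and the symmetry of $Z$,
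\begin{equation}\label{eq:tail}
\mu(|\theta|>R)\le2F_\mu(|x|>R)\le12e^{-R/v}+20r\qquad(\mu\in\G_\rho,\ R>0).
\end{equation}
Now set $R=v\log K$. Let $\Omega$ be the smallest grid interval containing $[-R,R]$, so that $\lambda(\Omega)\le3R$. Let $I_1,\dots,I_N$ be its cells of length $1/K$, in order, and let $I_0$ and $I_{N+1}$ be the two remaining half-lines. Put $p_j=F(I_j)>0$. Then $p_0+p_{N+1}\le6/K$.

\emph{Step 1: a taut string.} Let $\bar\rho=\rho+2\epsilon$. Choose a probability vector $q$ that maximizes $\sum_j\sqrt{p_jq_j}$ subject to
\[
|S_j|\le\bar\rho\quad(0\le j\le N),\qquad S_j=\sum_{i\le j}\{q_i-F_\mu(I_i)\}.
\]
The constraint set is nonempty and compact. Let $x_j=q_j/p_j$. If $x_j<x_{j+1}$, moving a little mass from $q_{j+1}$ to $q_j$ increases the objective, increases $S_j$, and leaves the other partial sums unchanged. Hence $S_j=\bar\rho$. Likewise, $x_j>x_{j+1}$ implies $S_j=-\bar\rho$.

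A \emph{block} is a union $B=I_i\cup\dots\cup I_j$. Write $q(B)=q_i+\dots+q_j$, and let $e(B)\in\{0,1,2\}$ be its number of finite endpoints. Call $B$ a \emph{peak} if $x_{i-1}<x_i$ and $x_j>x_{j+1}$, and a \emph{valley} if both inequalities are reversed. At an infinite endpoint no condition is imposed. We have shown that
\begin{equation}\label{eq:peak}
q(B)=F_\mu(B)-e(B)\bar\rho\ \text{ on peaks},\qquad q(B)=F_\mu(B)+e(B)\bar\rho\ \text{ on valleys}.
\end{equation}

Let $H$ witness $\mu\in\G_\rho$, and fix $c\in(1,2]$. We have $D(H,G)\le2\kappa$ and $\sup_t\{(t+2\kappa)^2-ct^2\}=4\kappa^2c/(c-1)$. Therefore $H(B)-cG(B)$ and $G(B)-cH(B)$ are both at most $8\kappa^2/(c-1)$ on every block. Also, $|H(B)-F_\mu(B)|\le e(B)\rho$ and $|G(B)-F(B)|\le e(B)\epsilon$. With \eqref{eq:peak}, this gives
\begin{equation}\label{eq:block}
\begin{aligned}
q(B)-cF(B)&\le H(B)-cG(B)\le\frac{8\kappa^2}{c-1}&&\text{on peaks},\\
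F(B)-cq(B)&\le G(B)-cH(B)\le\frac{8\kappa^2}{c-1}&&\text{on valleys}.
\end{aligned}
\end{equation}

\emph{Step 2: summing over peaks.} Let $u=f_\mu-cf_\pi$. Fourier inversion gives $\|\phi^{(j)}\|_\infty\le\E|Z|^j\le\sqrt{j!}$. On a unit interval, $u$ is thus within $3/\sqrt{j!}$ of a Taylor polynomial of degree less than $j$. This error is at most $1/K$ for some $j\le C\log K$. Cutting at the zeros of these polynomials, we partition $\Omega$ into $M\le CR\log K$ intervals. On each of these pieces, either $u\le1/K$ throughout or $u\ge-1/K$ throughout.

A \emph{run} is a maximal block on which $x_j>c$. The sum $\sum_j(q_j-cp_j)_+$ is the sum of $q(B)-cF(B)$ over the runs. Each run is a peak, the smallest block containing several runs is a peak, and the gap between consecutive runs is a valley. We divide the runs into three groups.
\begin{itemize}
\item At most $M+1$ runs are not contained in a single piece. By \eqref{eq:block}, each contributes at most $8\kappa^2/(c-1)$.
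\item Consider a piece $Q$ on which $u\le1/K$. By \eqref{eq:peak}, each run $B\subseteq Q$ contributes at most $\int_Bu$. Together they contribute at most $\lambda(Q)/K$.
\item Consider a piece $Q$ on which $u\ge-1/K$. The total over the runs in $Q$ equals the value of $q-cF$ on the smallest block containing them, minus its values on the gaps. By \eqref{eq:peak}, a gap $B$ has $q(B)-cF(B)\ge\int_Bu\ge-\lambda(B)/K$. By \eqref{eq:block}, the total is at most $8\kappa^2/(c-1)+\lambda(Q)/K$.
\end{itemize}
Adding these bounds gives
\[
\sum_j(q_j-cp_j)_+\le(2M+1)\frac{8\kappa^2}{c-1}+\frac{3R}K\le\frac{CR\log^2K}{K(c-1)} .
\]
The same bound holds for $\sum_j(p_j-cq_j)_+$. To see this, take $u=f_\pi-cf_\mu$, define runs by $x_j<1/c$, and exchange peaks and valleys.

For $y\ge y'\ge0$ we have $(\sqrt y-\sqrt{y'})^2\le\int_1^2(y-cy')_+\,dc$. Indeed, when $y'=1$ the integral is $(y-1)^2/2$ for $y\le2$ and $y-3/2$ for $y\ge2$, and the general case follows by scaling. We integrate the preceding bounds over $c\ge1+1/K$, and bound each sum by one for smaller $c$. This yields
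\begin{equation}\label{eq:discrete}
\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le\frac{CR\log^3K}K .
\end{equation}

\emph{Step 3: from cells to distributions.} Define
\[
H^*=\sum_jq_jF_\mu(\cdot\mid I_j),\qquad\tilde F=\sum_jp_jF_\mu(\cdot\mid I_j).
\]
The function $H^*-F_\mu$ is monotone on each $I_j$, takes the values $S_j$ at the finite endpoints, and vanishes at $\pm\infty$. Hence $\|H^*-F_\mu\|_\infty\le\bar\rho$. Moreover, $h^2(H^*,\tilde F)$ is the left side of \eqref{eq:discrete}.

It remains to compare $\tilde F$ with $F$. By \eqref{eq:tail}, $\mu([-R,R])\ge1-32r\ge1/33$, so $f_\mu\ge\phi(3R)/33$ on $\Omega$. The derivative $(\log f_\mu)'(x)$ is the posterior mean of $\theta-x$. As in \citet{JZ}, Jensen's inequality gives
\[
\exp\big[\{(\log f_\mu)'(x)\}^2/2\big]\le\phi(0)/f_\mu(x).
\]
Thus $|(\log f_\mu)'|\le CR$ on $\Omega$. The same holds for $f_\pi$, since $\pi\in\G_\rho$. On each bounded cell, the logarithm of the ratio of the two conditional densities vanishes somewhere, so it is at most $CR/K$ in absolute value. Therefore
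\[
h^2(\tilde F,F)=\sum_jp_j\,h^2\big(F_\mu(\cdot\mid I_j),F(\cdot\mid I_j)\big)\le\frac{CR}K+\frac{12}K .
\]
The triangle inequality and $R=v\log K$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shortest}]
Take $s=1$ and $b=0$, so that $\gamma\le1$, and work on $\Ev$. We first show that
\begin{equation}\label{eq:near}
1-\cov_\mu(\chi_\J)\le\alpha+C\Delta\qquad\text{for all }\mu\in\G_\rho .
\end{equation}
Put $\mu_t=t\mu+(1-t)\pi$. By linearity, $1-\cov_\mu(\chi_\J)\le\{1-\cov_{\mu_t}(\chi_\J)\}/t$ for $0<t\le1$. We apply Lemma \ref{lem:mimic} to $\mu_t$ in two ways.

If $\rho>0$, take $t=\rho/(\rho+\epsilon+5\kappa)$ and $H=F_\pi$. Lemma \ref{lem:band}(1) gives $\|H-F_{\mu_t}\|_\infty\le\rho$, so
\[
1-\cov_\mu(\chi_\J)\le\alpha/t\le\alpha+(\epsilon+5\kappa)/\rho .
\]
Next take $t=\rho/(\rho+2\epsilon)\ge1/3$, with $t=1$ if $\rho=0$, and $H=tH^*+(1-t)F_\pi$, where $H^*$ comes from Lemma \ref{lem:hellinger}. Then $\|H-F_{\mu_t}\|_\infty\le\rho$, and $h(H,F_\pi)\le h(H^*,F_\pi)$ by convexity. Hence
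\[
1-\cov_\mu(\chi_\J)\le\alpha+2\epsilon/\rho+3\sqrt{K'}\,h(H^*,F_\pi).
\]
The two bounds prove \eqref{eq:near}.

We now repair the coverage. Let $R=v\log(1/r)$. By \eqref{eq:tail}, $\mu(|\theta|>R)\le32r$ for all $\mu\in\G_\rho$. With $C$ as in \eqref{eq:near}, put
\[
w=\min\{1,(C\Delta+33r)/\alpha\},\qquad\chi=\{(1-w)\chi_\J+w\}\one\{|\theta|\le R\}.
\]
For $\mu\in\G_\rho$,
\[
1-\cov_\mu(\chi)\le(1-w)(\alpha+C\Delta)+32r\le\alpha-r\le\alpha_K,
\]
where the case $w=1$ uses $33r\le\alpha$. Proposition \ref{prop:interval} gives a feasible $A$ with $V(\Lambda_A)\le4R$ and $\len_\pi(A)\le\EG_\pi\lambda(\J)+2Rw$.

Under $P_\mu$, the variable $Y$ has the law of $\gamma X+\sqrt{1-\gamma^2}\,Z$, with $X\sim F_\mu$ independent of $Z$. Its laws under $\mu$ and $\pi$ are therefore within $5r$ in Kolmogorov distance. By \eqref{eq:koksma},
\[
W_\rho^*\le W_\rho(A)\le\EG_\pi\lambda(\J)+2Rw+24Rr .
\]
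The upper bound now follows from \eqref{eq:choice} and Lemma \ref{lem:band}(3).

For the lower bound, assume $\rho>0$ and let $\mu=\pi*\N(0,\rho)$. Then $\|F_\mu-F_\pi\|_\infty\le\log(1+\rho)/8\le\rho$, so $\cov_\mu(\chi_\J)\ge1-\alpha$ by Lemma \ref{lem:mimic}. Write $\theta=t+\sqrt\rho\,Z'$ and $Y=\gamma\theta+Z$, where $t\sim\pi$ and $Z,Z'$ are independent standard Gaussians. Choose $M$ with $4\Phi(-M)=(1-\alpha)/2$. Where $|Z|,|Z'|\le M$, we have $|y-\gamma t|\le2M$, and the density of $(Y,\theta)$ given $t$ is at most
\[
\frac1{\sqrt\rho}\le\frac{\phi(y-\gamma t)}{\sqrt\rho\,\phi(2M)} .
\]
Multiplying by $\chi_\J$ and integrating gives $(1-\alpha)/2\le\len_\pi(\chi_\J)/\{\sqrt\rho\,\phi(2M)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shortest}]
In the first case, $r+\Delta=O(\log^{-p-1}K)$ and $\log(1/r)\le\log K$. In the second, $r\sim\rho$ and $(r+\Delta)\log(1/r)=o(\sqrt\rho)$. The remainder in Theorem \ref{thm:shortest} is then negligible compared with its lower bound.
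\end{proof}

\begin{lemma}\label{lem:weak}
Suppose that $r\to0$, $s^2=o(\log(1/r))$ and $\|F_{\mu_n}-F_{\nu_n}\|_\infty\le5r$. If $\nu_n\to\nu$ weakly, then $\mu_n\to\nu$ weakly.
\end{lemma}

\begin{proof}
Let $\xi$ be a real function whose Fourier transform is smooth and supported in $[-T,T]$. The function $\tilde\xi=\sum_{j\ge0}(-s^2/2)^j\xi^{(2j)}/j!$ satisfies $\E\tilde\xi(\theta+sZ)=\xi(\theta)$. Bernstein's inequality $\|\xi^{(2j+1)}\|_1\le T^{2j}\|\xi'\|_1$ gives $V(\tilde\xi)\le e^{s^2T^2/2}\|\xi'\|_1$. By \eqref{eq:koksma},
\[
\Big|\int\xi\,d(\mu_n-\nu_n)\Big|\le5re^{s^2T^2/2}\|\xi'\|_1\to0 .
\]
Such functions are dense in $C_0(\R)$. Hence $\mu_n$ converges vaguely to the probability measure $\nu$, and therefore weakly.
\end{proof}

\begin{lemma}\label{lem:usc}
Let $K\to\infty$, $r\to0$ and $\gamma_n\to\gamma<\infty$. Let $\G^{(n)}$ be nonempty sets of priors such that every sequence $\mu_n\in\G^{(n)}$ converges weakly to $\nu$. Define the optimal cost $W^*$ using $\G^{(n)}$ and $\gamma_n$. Then $\limsup_nW^*\le L(\nu)$, where $L$ is evaluated at $\gamma$. In particular, $L$ is weakly upper semicontinuous.
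\end{lemma}

\begin{proof}
Fix $\tau>0$. By Lemma \ref{lem:oracle}(1), some rule $\chi$ has $\cov_\nu(\chi)>1-\alpha$ and $\len_\nu(\chi)<L(\nu)+\tau$. Let $f$ be the density of $Y$ under $P_\nu$. Continuous functions of compact support are dense in $L^1(P_\nu+f(y)\,dy\,d\theta)$. After clipping to $[0,1]$, we may thus assume that $\chi$ is continuous and supported in some square $[-R,R]^2$.

Apply Proposition \ref{prop:interval} to $\chi$, with prior $\nu$ and parameter $\gamma_n$, to obtain $A_n$. The functions $\theta\mapsto\E\chi(\gamma_n\theta+Z,\theta)$ converge uniformly to a bounded continuous function. The least coverage of $A_n$ over $\G^{(n)}$ therefore tends to $\cov_\nu(\chi)$, and $A_n$ is eventually feasible.

By P\'olya's theorem, the Kolmogorov distance between the laws of $Y$ under $\mu$ and under $\nu$ tends to zero, uniformly over $\mu\in\G^{(n)}$. Since $V(\Lambda_{A_n})\le4R$, inequality \eqref{eq:koksma} shows that the cost of $A_n$ is at most $\len_\nu(\chi)+o(1)$. Let $\tau\to0$. For the last assertion, take $\gamma_n=\gamma$ and $\G^{(n)}=\{\mu_n\}$, so that $L(\mu_n)\le W^*$.
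\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
\emph{Part 1.} Change units so that $\pi=\nu_n$. Then $s^2=o(\log(1/r))$, and in particular $s/K\to0$. On $\Ev$ we have $W_\rho(\hat A_\rho)\ge L(\nu_n)$. By Lemma \ref{lem:band}(3), it suffices to prove $\limsup W_\rho(\hat A_\rho)/L(\nu_n)\le1$ along every sequence of outcomes in $\Ev$. Passing to a subsequence, assume $\gamma_n\to\gamma\in[0,\infty]$.

Suppose $\gamma<\infty$. Lemmas \ref{lem:band}(1), \ref{lem:weak} and \ref{lem:usc} give $\limsup W_\rho(\hat A_\rho)\le L(\nu)$. The total variation distance between $P_{\nu_n}$ at $\gamma_n$ and $P_\nu$ at $\gamma$ is at most
\[
\tv(\nu_n,\nu)+\int\min\{1,|\gamma_n-\gamma||\theta|\}\,\nu(d\theta)\to0 .
\]
Lemma \ref{lem:oracle} then gives $\liminf L(\nu_n)\ge L(\nu)>0$.

Suppose $\gamma=\infty$. For $\theta\sim\nu_n$, let $P_n$ and $P_n'$ be the laws of $(\gamma_n\theta+Z,Z)$ and $(\gamma_n\theta,Z)$. The substitution $z=y-\gamma_n\theta$ gives $\gamma_nL(\nu_n)=L_\alpha(P_n)$. By the continuity of translation in $L^1$,
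\[
\tv(P_n,P_n')\le2\tv(\nu_n,\nu)+\E\,\tv\big(\nu(\cdot-Z/\gamma_n),\nu\big)\to0 .
\]
The coordinates are independent under $P_n'$, so $L_\beta(P_n')=2z_{\beta/2}$. Lemma \ref{lem:oracle}(2) gives $\liminf\gamma_nL(\nu_n)\ge2z_{\alpha/2}$. By \eqref{eq:choice}, $\gamma_nW_\rho(\hat A_\rho)\le2z_{\alpha_K/2}\to2z_{\alpha/2}$, as required.

\emph{Part 2.} After changing units, $s^2\ge c\log(1/r)$ and $\gamma_n\le1/s\to0$. Let $g$ be the density proportional to $\{\sin(\theta/4)/\theta\}^4$. It has finite variance, and its Fourier transform $\hat g$ is continuously differentiable and supported in $[-1,1]$. Choose $T$ with $\int_{-T}^Tg\ge1-\alpha/4$.

Given $w\in(0,1/2)$, let $p_0$ be a Fej\'er kernel with period one and mean one such that $\int_{-w}^wp_0\ge1-\alpha/4$. For an integer $N\ge1$, define
\[
p=\frac\alpha2+\Big(1-\frac\alpha2\Big)p_0,\qquad\nu(\theta)=g(\theta)\,p(N\theta).
\]
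The function $\hat\nu-\hat g$ is continuously differentiable, has compact support and vanishes on $[-N,N]$. In particular, $\nu$ is a density. As $N\to\infty$, the set $\{|\theta|\le T:\dist(N\theta,\mathbb Z)\le w\}$ has Lebesgue measure tending to $4Tw$. By periodic averaging, its $\nu$-mass tends to
\[
\int_{-T}^Tg\int_{-w}^wp\ge(1-\alpha/4)^2(1-\alpha/2)>1-\alpha .
\]
We can therefore fix $N$ with $cN^2\ge12$ such that $L(\nu)\le5Tw$ for every value of $\gamma$.

The difference $u=f_\nu-f_g$ has Fourier transform $(\hat\nu-\hat g)(t)e^{-s^2t^2/2}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)=O\big((1+s^2)e^{-s^2N^2/2}\big)=O(r^3).
\]
Apply Lemma \ref{lem:mimic} with $\pi=\nu$ and $\mu=g$. If $\rho\ge\kappa$, take $H=F_\nu$, which is permitted for large $n$ because $\|u\|_1=O(\rho^3)$. If $\rho<\kappa$, take $H=F_g$, for which the total variation term is $O(K\kappa^3)=o(1)$. In both cases, $\cov_g(\chi_{\J_n})\ge1-\alpha-o(1)$.

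By Lemma \ref{lem:oracle}, $\liminf\len_g(\chi_{\J_n})\ge l_g$, where $l_g>0$ is the oracle length of $g$ at $\gamma=0$. Since $\nu\ge\alpha g/2$, we have $\len_\nu\ge(\alpha/2)\len_g$. Hence
\[
\liminf_{n\to\infty}\frac{\EG_\nu\lambda(\J_n)}{L(\nu)}\ge\frac{\alpha\,l_g}{10Tw},
\]
which exceeds $M$ if $w$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
\emph{Sufficiency.} Assume \eqref{eq:criterion}. Fix $\tau>0$, $\nu\in\Pc$ and estimators with $\epsilon,\epsilon_0\to0$. We claim that some fixed $\rho_*=2^{-i}$ satisfies \eqref{eq:select} on $\Ev$ for all large $n$.

Otherwise, for each $i$ there are an index $n\ge i$ with $\epsilon\le2^{-i}$ and an outcome in $\Ev$ at which $\rho=2^{-i}$ violates \eqref{eq:select}. Along this sequence, $r\to0$. By Lemmas \ref{lem:band}(1) and \ref{lem:weak}, the sets $\G_\rho$ contain $\nu$, and every selection from them converges weakly to $\nu$. Lemma \ref{lem:usc} and \eqref{eq:criterion} give
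\[
\limsup_iW_\rho(\hat A_\rho)\le L(\nu)\le\liminf_i\inf_{\mu\in\G_\rho\cap\Pc}\ell(\mu).
\]
Thus \eqref{eq:select} holds for large $i$, a contradiction.

For large $n$, we therefore have $\hat\rho\ge\rho_*\ge\max\{\epsilon,\epsilon_0\}$ on $\Ev$. Lemma \ref{lem:band} holds for all such tolerances simultaneously. On $\Ev$ it gives $\nu\in\G_{\hat\rho}$,
\[
\Cov(\I_{\hat\rho})\ge1-\alpha-2\epsilon_0\qquad\text{and}\qquad\Len(\I_{\hat\rho})\le W_{\hat\rho}(\hat A_{\hat\rho})\le\ell(\nu)+\tau .
\]

\emph{Necessity.} If \eqref{eq:criterion} fails, there are $\tau>0$ and $\nu_j\to\nu$ in $\Pc$ with $\ell(\nu_j)\le L(\nu)-2\tau$ for all $j$. Suppose that $\J_n$ satisfies Definition \ref{def:attain} for this $\tau$. We can let $j(n)\to\infty$ so slowly that
\begin{equation}\label{eq:short}
\pr\{\Len(\J_n)\le L(\nu)-\tau\}\to1
\end{equation}
in the Gaussian model with prior $\nu_{j(n)}$.

Now let the prior be $\nu$, and let $X_k=\theta_k+Z_k$ and $Y'=\gamma\theta_0+Z_0$ follow the Gaussian model. Let $T_n=F_{\nu_{j(n)}}^{-1}\circ F_\nu$. Let $T_n'$ be the increasing map that carries the law of $Y'$ under $\nu$ to its law under $\nu_{j(n)}$. Define
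\[
\hat\theta_k=T_n(X_k),\qquad Y=T_n'(Y').
\]
Both maps converge pointwise to the identity, and $T_n'$ is the identity if $n_0=0$. Thus $\hat\theta_k=X_k+o_p(1)$ and $Y=Y'+o_p(1)$. P\'olya's theorem and dominated convergence give $\epsilon,\epsilon_0\to0$. The inputs of $\J_n$ have the same law as in the Gaussian model with prior $\nu_{j(n)}$, so \eqref{eq:short} still holds.

Given the auxiliary estimates, $\J_n$ defines a rule in the variable $Y'$. Its coverage and length under $P_\nu$ are $\Cov(\J_n)$ and $\Len(\J_n)$. By Lemma \ref{lem:oracle}(1), there is $\beta>\alpha$ with $L_\beta(P_\nu)>L(\nu)-\tau$. On the event in \eqref{eq:short}, we must then have $\Cov(\J_n)<1-\beta$. Hence $\limsup\pr(\theta_0\in\J_n)\le1-\beta<1-\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
For $\ell=L$, condition \eqref{eq:criterion} is lower semicontinuity on $\Pc$, and upper semicontinuity always holds by Lemma \ref{lem:usc}. If log-concave densities converge weakly to a density, then they converge in total variation \citep[Proposition 2]{CS}. Lemma \ref{lem:oracle}(2) thus gives \eqref{eq:criterion} for this class. The mixtures $\nu_j$ in the proof of Proposition \ref{prop:zero} violate it, since $L(\nu_j)\to0<L(\N(0,1/2))$ for every $\gamma$.

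For the second part, let $\nu_j\to\nu$ weakly and suppose that $l=\liminf L^{(d)}(\nu_j)$ is finite. Along a subsequence, choose regions $\J_j$ with at most $d$ intervals whose coverage under $P_{\nu_j}$ is at least $1-\alpha$ and whose expected measures tend to $l$. For $w,M>0$, let
\[
\chi_j(y,\theta)=\E\big[\{1-\dist(\theta,\J_j)/w\}_+\one\{\lambda(\J_j)\le M\}\mid Y=y\big].
\]
Then $\cov_{\nu_j}(\chi_j)\ge1-\alpha-l/M-o(1)$ and $\len_{\nu_j}(\chi_j)\le l+dw+o(1)$.

The rule $\chi_j$ is $w^{-1}$-Lipschitz in $\theta$, and $\Lambda_{\chi_j}\le M+dw$. The functions $\theta\mapsto\E\chi_j(\gamma\theta+Z,\theta)$ and $\theta\mapsto\E\Lambda_{\chi_j}(\gamma\theta+Z)$ are therefore bounded and Lipschitz, uniformly in $j$. Their integrals under $\nu_j$ and $\nu$ differ by $o(1)$. Hence $L_\beta(P_\nu)\le l+dw$ for all $\beta\in(\alpha+l/M,1)$. Letting $M\to\infty$ and $w\to0$, Lemma \ref{lem:oracle}(1) gives $L(\nu)\le l$, which is \eqref{eq:criterion}.
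\end{proof}

\end{document}
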